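\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf I}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\mean}{\mathfrak m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{HOW STABLE CAN A WHITENED DIVERGENCE BE? SHARP BOUNDS FOR THE QUADRATIC WASSERSTEIN DISTANCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

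\begin{document}
\maketitle

\begin{abstract}
A divergence can be made scale invariant by whitening its two arguments separately. We determine how much this step must enlarge, in the worst case, the quadratic Wasserstein distance between centred distributions on $\R^n$, $n\ge2$, with invertible covariances. The original distance $\delta$ is measured in the Mahalanobis norm of the first distribution. Our lower bounds cover every linear whitening process, even one that is discontinuous and depends on the whole distribution. For every $\delta>1$, the worst-case whitened distance equals $\sqrt{2n}$, the largest possible value. No process therefore has Lipschitz constant below $\sqrt{2n}$, and we show that the Cholesky whitening attains this constant. For $\delta<1$, the Cholesky whitening obeys an explicit dimension-free bound, which no process can improve as $n\to\infty$. The ZCA-cor whitening, with the symmetric square root, obeys no dimension-free bound at any $\delta>0$.
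\end{abstract}

\textbf{keywords.} Whitening, Scale Invariance, Wasserstein Distance, Cholesky factorization, Concentration of measure, Polynomial recurrence.

\section{Introduction}

The coordinates of a multivariate observation are often recorded in unrelated units, and a comparison between two populations should not depend on those units. One remedy is \emph{whitening}: a random vector $\bX\sim\mu$ is replaced by $W_\mu\bX$, where the matrix $W_\mu$ is chosen so that the new covariance is the identity. This condition determines $W_\mu$ only up to an orthogonal factor, and several choices are in use \cite{KLS}.

In Ref.~\cite{ABGT}, building on Ref.~\cite{AGT}, Auricchio, Brigati, Giudici and Toscani study the divergences obtained by whitening each of the two arguments with its own matrix. They prove that both the Cholesky and the ZCA-cor processes produce scale invariant divergences, and they examine which properties survive the construction. On distributions with identity covariance the whitened divergence agrees with the original one, and their results on the metric axioms and on sub-additivity rest on this fact. When the covariances differ, however, two different matrices are applied. Whitening may then separate distributions that were close.

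In this paper, we ask how far the agreement between the two divergences extends, and whether a better whitening process would extend it further. We answer for the quadratic Wasserstein distance between centred distributions on $\R^n$, $n\ge2$, with invertible covariances. Suppose that $\mu$ and $\nu$ are at distance at most $\delta$ when \emph{both} are transformed by $W_\mu$. We find that $\delta=1$ is a critical radius.
\begin{itemize}
\item If $\delta>1$, then for every linear whitening process the whitened distance can be arbitrarily close to its maximum $\sqrt{2n}$. The smallest Lipschitz constant of a linear whitening process is exactly $\sqrt{2n}$, and the Cholesky process attains it.
\item If $\delta<1$, then the Cholesky-whitened distance is at most $\Omega(\delta)$ in every dimension, where $\Omega$ is given parametrically by
\begin{equation}\label{eq:Omega}
\delta^2=\frac{e^{2\ell}-1-2\ell}{(1+e^{\ell})^2},\qquad \Omega(\delta)^2=2\ell\tanh\frac{\ell}{2},\qquad \ell\ge0 .
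\end{equation}
For each fixed $\delta<1$, no linear whitening process does better in the limit $n\to\infty$.
\end{itemize}
We also show that ZCA-cor, the default process of Ref.~\cite{ABGT}, taken with the symmetric square root, can multiply arbitrarily small distances by a factor of order $\sqrt n$ in even dimension $n\ge 4$.

The closest earlier results concern one factorization at a time. The Cholesky whitening is a Gram--Schmidt orthogonalization, so the perturbation theory of the QR factorization \cite{Stewart,Sun} applies to it. In terms of $\delta$, the bound of Sun \cite{Sun} reads $\sqrt2\log\frac1{1-\delta}$, whereas the optimal bound \eqref{eq:Omega} grows like $(2\log\frac1{1-\delta})^{1/2}$. Edelman and Mascarenhas \cite{EM} found growth of order $\sqrt n$ for a related global perturbation ratio of the Cholesky factor. These works do not exclude that some other process is much more stable. On the side of general obstructions, Dym, Lawrence and Siegel \cite{DLS} proved that sufficiently large point clouds admit no continuous normal form under rotations. That result does not settle our question, since a whitening process need not be rotation invariant, and continuous ones exist. We know of no published lower bound for the whitened Wasserstein distance that covers all linear processes.

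Two classical ideas enter our lower bounds. To remove the dependence of $W_\mu$ on the shape of $\mu$, we use concentration of measure on powers of a compact group, in the manner of Gromov and Milman \cite{GM} and Glasner \cite{Glasner}. To locate an unstable covariance, we adapt Furstenberg's spectral proof of the Furstenberg--S\'ark\"ozy theorem \cite{Furstenberg,Sarkozy}.

\section{Whitening Processes and Their Stability}

In this section, we fix the notation and define the quantity that we optimize. Throughout, $n\ge2$, and $\|\cdot\|$ is the Frobenius norm of a matrix. We write $\low(A)$ for the strictly lower triangular part of $A$, and $E_{ij}=e_ie_j^T$. Let $\mathcal C_n$ be the set of probability measures $\mu$ on $\R^n$ with mean zero, finite second moment and invertible covariance $\Sigma_\mu$. A random vector $\bZ$ is \emph{isotropic} if it has mean zero and covariance $\Id$. In this case $\E|A\bZ|^2=\|A\|^2$ for every matrix $A$.

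The quadratic Wasserstein distance is $\cW(\bX,\bY)=\inf(\E|\bX-\bY|^2)^{1/2}$, where the infimum runs over all couplings of the two laws.

\subsection{The Processes of Interest}

\begin{definition}[Linear Whitening Process]
A \emph{linear whitening process} $\cS$ on $\R^n$ assigns to each $\mu\in\mathcal C_n$ an $n\times n$ matrix $W_\mu$ such that $W_\mu\Sigma_\mu W_\mu^T=\Id$.
\end{definition}

As in Ref.~\cite{ABGT}, the matrix may depend on all of $\mu$. We assume neither continuity nor measurability. The \emph{Cholesky} process selects the unique whitening matrix that is upper triangular with positive diagonal. The \emph{ZCA-cor} process selects
\[
W_\mu=(V^{-1/2}\Sigma_\mu V^{-1/2})^{-1/2}V^{-1/2},
\]
where $V$ is the diagonal part of $\Sigma_\mu$ and the square roots are symmetric positive definite. Both are \emph{scale stable}: $W_\mu\bX$ is unchanged when the coordinates of $\bX$ are multiplied by positive constants \cite{AGT}.

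\subsection{The Stability Profile}

Given $\bX\sim\mu$ and $\bY\sim\nu$ in $\mathcal C_n$, we compare
\[
\cW_\cS(\mu,\nu)=\cW(W_\mu\bX,W_\nu\bY)\qquad\text{and}\qquad \cM(\mu,\nu)=\cW(W_\mu\bX,W_\mu\bY).
\]
The first quantity is the whitened Wasserstein distance. The second is the Wasserstein distance in the Mahalanobis norm of $\mu$. It does not depend on $\cS$, and it is unchanged when the same invertible matrix is applied to $\bX$ and $\bY$.

\begin{definition}[Stability Profile]
The \emph{stability profile} and the \emph{Lipschitz constant} of $\cS$ are
\[
\omega_\cS(\delta)=\sup\{\cW_\cS(\mu,\nu):\ \mu,\nu\in\mathcal C_n,\ \cM(\mu,\nu)\le\delta\},\qquad K_\cS=\sup_{\delta>0}\frac{\omega_\cS(\delta)}{\delta}.
\]
\end{definition}

Coupling two isotropic vectors independently shows that
\begin{equation}\label{eq:diam}
\cW_\cS(\mu,\nu)\le\sqrt{2n}.
\end{equation}

\begin{remark}
For the Wasserstein distance $\cW_1$ of order one, the analogous profile does not even tend to zero with $\delta$. Take $\bY=\zeta\bX$, where $\zeta$ is independent of $\bX$ and equals $L$ with probability $L^{-3/2}$, and $1$ otherwise. As $L\to\infty$, we have $\E|\zeta-1|\to0$ and $\E\zeta^2\to\infty$. Hence $\cW_1(W_\mu\bX,W_\mu\bY)\to0$, while $W_\nu\bY$ tends to $0$ in $L^1$. This is why we work with the quadratic cost.
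\end{remark}

\section{The Stability of the Cholesky Whitening}

In this section, we prove the upper bounds. We first check that \eqref{eq:Omega} defines a function. Denote by $\varrho(\ell)\ge0$ the value of $\delta$ in \eqref{eq:Omega}. Then
\[
\frac{d}{d\ell}\varrho(\ell)^2=\frac{2e^{2\ell}-2+4\ell e^\ell}{(1+e^\ell)^3}>0\qquad(\ell>0),
\]
so $\varrho$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. Thus $\Omega$ is continuous and increasing. With $s=e^{-\ell}$, we have
\begin{equation}\label{eq:Omegas}
\varrho(\ell)^2=\frac{1-s^2-2\ell s^2}{(1+s)^2},\qquad \Omega(\varrho(\ell))^2=2\ell\,\frac{1-s}{1+s}.
\end{equation}
In particular, $\Omega(\delta)\sim\sqrt2\,\delta$ as $\delta\to0$, and $\Omega(\delta)^2=2\log\frac1{1-\delta}+o(1)$ as $\delta\to1$.

\subsection{Orthogonal Matrices that are Nearly Triangular}

\begin{theorem}\label{thm:matrix}
Let $0<\delta<1$. Every orthogonal matrix $U$, of any size, with positive diagonal and $\|\low(U)\|\le\delta$ satisfies
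\[
\|U-\Id\|\le\Omega(\delta).
\]
Conversely, for every $w<\Omega(\delta)$ there is an orthogonal matrix $U$ with positive diagonal such that $\|\low(U)\|<\delta$ and $\|U-\Id\|>w$.
\end{theorem}

\begin{proof}
Write $U=\Id+V+L$, where $L=\low(U)$ and $V$ is upper triangular. Set $v=\|V\|$ and $\lambda=\|L\|\le\delta$. Orthogonality gives
\begin{equation}\label{eq:trV}
-2\tr V=\|U-\Id\|^2=v^2+\lambda^2 .
\end{equation}
By the intermediate value theorem, there is $s=e^{-\ell}\in(0,1]$ such that
\begin{equation}\label{eq:s}
\lambda^2+s^2v^2=(1-s)^2 .
\end{equation}
For $0\le\sigma\le s$, the upper triangular matrix $T_\sigma=\Id+(1+\sigma)V$ satisfies $\|T_\sigma-U\|\le1-s<1$, and so it is invertible. Since $T_0$ has positive diagonal, so does $T=T_s$.

Let $A=U^TT-\Id$, so that $\|A\|=1-s$. Then $\det(\Id+A)>0$, and hence $\det(\Id+A)=\det T$. Since $|\tr A^k|\le\|A\|^k$ for $k\ge2$,
\begin{equation}\label{eq:series}
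\tr A-\log\det T=\sum_{k\ge2}\frac{(-1)^k}{k}\tr A^k\le\sum_{k\ge2}\frac{(1-s)^k}{k}=\ell-(1-s).
\end{equation}
On the other hand, $T-U=sV-L$ and $\log x\le x-1$ give
\[
\tr A=s\tr V+sv^2-\lambda^2,\qquad \log\det T\le(1+s)\tr V .
\]
By \eqref{eq:trV} and \eqref{eq:s}, the left-hand side of \eqref{eq:series} is therefore at least
\[
\Big(\frac12+s\Big)v^2-\frac{\lambda^2}2=\frac{(1+s)^2v^2-(1-s)^2}{2}.
\]
It follows that $(1+s)^2v^2\le2\ell-1+s^2$. Inserting this in \eqref{eq:s} and \eqref{eq:trV}, we obtain
\[
\lambda^2=(1-s)^2-s^2v^2\ge\varrho(\ell)^2,\qquad
\|U-\Id\|^2=(1-s)^2+(1-s^2)v^2\le2\ell\,\frac{1-s}{1+s}.
\]
Thus $\|U-\Id\|\le\Omega(\varrho(\ell))\le\Omega(\delta)$.

For the converse, choose $\ell>0$ with $\varrho(\ell)<\delta$ and $\Omega(\varrho(\ell))>w$. Given $m\ge2$, put $s=e^{-\ell}$ and $a=s^{1/m}$. The $m\times m$ matrix $C=\sum_{k<m}E_{k,k+1}-E_{m1}$ is orthogonal and satisfies $C^m=-\Id$. Define
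\[
U=(a\Id-C)(\Id-aC)^{-1}=a\Id-\frac{1-a^2}{1+s}\sum_{k=1}^ma^{k-1}C^k .
\]
This matrix is orthogonal, because $(a\Id-C)^T(a\Id-C)=(\Id-aC)^T(\Id-aC)$. Its diagonal entries equal $a+(1-a^2)a^{m-1}/(1+s)>0$. The matrices $C^k$, $1\le k<m$, have disjoint supports, and $C^k$ has exactly $k$ nonzero entries below the diagonal, all equal to $-1$. As $m\to\infty$, we find
\begin{align*}
\|\low(U)\|^2&=\frac{(1-a^2)^2}{(1+s)^2}\sum_{k=1}^{m-1}ka^{2k-2}\longrightarrow\frac{4\ell^2}{(1+s)^2}\int_0^1te^{-2\ell t}\,dt=\varrho(\ell)^2,\\
\|U-\Id\|^2&=2m-2\tr U\longrightarrow2\ell-\frac{4\ell s}{1+s}=\Omega(\varrho(\ell))^2 .
\end{align*}
Any sufficiently large $m$ gives the required matrix.
\end{proof}

\subsection{The Profile of the Cholesky Process}

\begin{theorem}\label{thm:chol}
Let $\cS$ be the Cholesky process on $\R^n$. Then $K_\cS\le\sqrt{2n}$, and $\omega_\cS(\delta)\le\Omega(\delta)$ for every $0<\delta<1$.
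\end{theorem}

\begin{proof}
By \eqref{eq:diam}, it suffices to consider $\cM(\mu,\nu)\le\delta<1$. Let $(\bX',\bY')$ be an optimal coupling of $W_\mu\bX$ and $W_\mu\bY$. Choose a vector $\bX^0$, possibly empty, such that the $N$ coordinates of $\bZ=(\bX^0,\bX')$ form an orthonormal basis of the subspace of $L^2$ spanned by the coordinates of $\bX'$ and $\bY'$. Then $(\bX^0,\bY')=M\bZ$ for a matrix $M$ with $\|M-\Id\|\le\delta$.

Factor $M=RU^T$, with $U$ orthogonal and $R$ upper triangular with positive diagonal. Then
\[
\|\low(U)\|\le\|R-U\|=\|M-\Id\|\le\delta .
\]
The last $n$ coordinates of $U^T\bZ=R^{-1}(\bX^0,\bY')$ are orthonormal, and they are obtained from $\bY'$ by an upper triangular matrix with positive diagonal. By uniqueness, that matrix is $W_\nu W_\mu^{-1}$. These coordinates therefore have the law of $W_\nu\bY$, and
\begin{equation}\label{eq:WU}
\cW_\cS(\mu,\nu)^2\le2\sum_{k>N-n}(1-U_{kk})\le\|U-\Id\|^2 .
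\end{equation}

Fix $k\le N$. The squared entries in rows $k,\dots,N$ of $U$ sum to $N-k+1$, and those in columns $k+1,\dots,N$ sum to $N-k$. Hence
\[
1\le\sum_{i\ge k,\ j\le k}U_{ij}^2\le U_{kk}^2+\delta^2 .
\]
The same argument applies to $\Id+t(M-\Id)$ for $0\le t\le1$. The orthogonal factor depends continuously on $t$ and equals $\Id$ at $t=0$, so $U_{kk}\ge\sqrt{1-\delta^2}\ge1-\delta^2$. The first inequality in \eqref{eq:WU} now gives $\cW_\cS^2\le2n\delta^2$. The second, with Theorem~\ref{thm:matrix}, gives $\cW_\cS\le\Omega(\delta)$.
\end{proof}

\section{From Distributions to Matrices}

In this section, we reduce the study of an arbitrary process to that of a map between matrices. There are two difficulties. A large rotation may hardly move a distribution, as happens for Gaussians. Moreover, a process may use the shape of $\mu$ to choose its orthogonal factor.

\subsection{Distributions that Detect Rotations}

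Given an integer $d\ge1$ and $0<\tau\le\frac12$, let $B_1,\dots,B_d$ be independent Bernoulli variables with parameters $p_a=\tau^{2a}$. Define the isotropic vector $\chi\in\R^d$ by
\begin{equation}\label{eq:chi}
\chi_a=\frac{B_a-p_a}{\sqrt{p_a(1-p_a)}} .
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $F$ be an $n\times d$ matrix with columns $v_a$ and $FF^T=\Id$. For every $O\in O(n)$,
\[
\cW(F\chi,OF\chi)^2\ge\sum_{a=1}^d\min\{2|v_a|^2,\ |Ov_a-v_a|^2\}-4\tau d^2 .
\]
\end{lemma}

\begin{proof}
By sampling from the conditional laws, any coupling of $F\chi$ and $OF\chi$ can be written as $(F\chi,OF\chi')$, where $\chi'$ is a copy of $\chi$. The covariance of two Bernoulli variables with parameters $p_a,p_b$ is at most $\min\{p_a,p_b\}$ in absolute value, and at least $-p_ap_b$. Therefore
\[
|\E\chi_a\chi_b'|\le2\tau\quad(a\ne b),\qquad -2\tau\le\E\chi_a\chi_a'\le1 .
\]
Since $|v_a|\le1$, we get $\E[F\chi\cdot OF\chi']\le\sum_a(v_a\cdot Ov_a)_++2\tau d^2$. It remains to use $\E|F\chi|^2=\sum_a|v_a|^2$ and the identity $2|v|^2-2(v\cdot Ov)_+=\min\{2|v|^2,|Ov-v|^2\}$.
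\end{proof}

\subsection{Removing the Dependence on the Shape}

Let $\Gamma$ be a closed subgroup of $O(n)$, with Haar probability measure $dk$. For $O\in O(n)$, set
\[
\psi(O,k)=\sum_{j=1}^n\min\{2,|(O-\Id)ke_j|^2\},\qquad \Psi_\Gamma(O)=\int_\Gamma\psi(O,k)\,dk .
\]

\begin{theorem}\label{thm:reduction}
For every linear whitening process $\cS$ on $\R^n$ and every closed subgroup $\Gamma\subset O(n)$, there is a map $u:GL_n(\R)\to O(n)$ such that, for all $g\in GL_n(\R)$,
\begin{enumerate}
\item[(i)] $u(gk)=u(g)k$ for every $k\in\Gamma$; and
\item[(ii)] $\Psi_\Gamma\big(u(g)^Tu(gM)\big)\le\omega_\cS(\delta)^2$ whenever $M\in GL_n(\R)$ and $\|M-\Id\|<\delta$.
\end{enumerate}
Property (ii) holds even if $\omega_\cS$ is defined using only finitely supported distributions.
\end{theorem}

\begin{proof}
\textbf{A family of test distributions.} Given $N\ge1$, take $\chi$ as in \eqref{eq:chi}, with $d=nN$ and $\tau=d^{-3}$. For $P=(P_1,\dots,P_N)\in\Gamma^N$, define
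\[
\bZ_P=N^{-1/2}\,[P_1|\cdots|P_N]\,\chi .
\]
This vector is isotropic and finitely supported, and $k\bZ_P=\bZ_{kP}$ for $k\in\Gamma$. Equip $\Gamma^N$ with the metric $\dist(P,P')=\frac1N\sum_l\|P_l-P_l'\|$. Then
\begin{equation}\label{eq:family}
\E|\bZ_P-\bZ_{P'}|^2\le2\sqrt n\,\dist(P,P'),\qquad
\cW(\bZ_P,O\bZ_P)^2\ge\frac1N\sum_{l=1}^N\psi(O,P_l)-\frac2N,
\end{equation}
where the second bound is Lemma~\ref{lem:rigid}. Let $u_N(g,P)=W_\mu g$, where $\mu$ is the law of $g\bZ_P$. This matrix is orthogonal, and
\begin{equation}\label{eq:equiv}
u_N(gk,P)=u_N(g,kP)\,k\qquad(k\in\Gamma).
\end{equation}

\textbf{The choice of $u$.} Let $\lambda_N$ be the outer measure of the Haar probability measure on $\Gamma^N$, and fix a free ultrafilter $\mathcal U$ on the positive integers. Let $\mathcal K(g)$ be the set of all $o\in O(n)$ such that
\[
\lim_{N\to\mathcal U}\lambda_N\{P:\|u_N(g,P)-o\|<\varepsilon\}>0\qquad\text{for every }\varepsilon>0 .
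\]
This set is nonempty. Otherwise, $O(n)$ would be covered by finitely many balls for which the limit is zero, contradicting the sub-additivity of $\lambda_N$. By \eqref{eq:equiv} and the invariance of $\lambda_N$, we have $\mathcal K(gk)=\mathcal K(g)k$. Choose $u(g)\in\mathcal K(g)$ for one representative of each coset $g\Gamma$, and extend $u$ by (i). Then $u(g)\in\mathcal K(g)$ for every $g$.

\textbf{The proof of (ii).} Fix $g$ and $M$, put $O=u(g)^Tu(gM)$, and let $0<\varepsilon<\delta-\|M-\Id\|$. Consider
\begin{align*}
A_N&=\{P:\ \|u_N(g,P)-u(g)\|<\varepsilon,\ \ \cW(\bZ_P,O\bZ_P)\ge\Psi_\Gamma(O)^{1/2}-\varepsilon\},\\
A_N'&=\{P:\ \|u_N(gM,P)-u(gM)\|<\varepsilon\}.
\end{align*}
By \eqref{eq:family} and the law of large numbers, the second condition in $A_N$ fails on a set whose measure tends to zero. Hence there is $c>0$ such that $\lambda_N(A_N)\ge c$ and $\lambda_N(A_N')\ge c$ hold together for infinitely many $N$.

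For such $N$, let $f(P)=\dist(P,A_N')$. This function is continuous, and changing one $P_l$ changes it by at most $2\sqrt n/N$. The Efron--Stein inequality \cite{BLM} states that a function of $N$ independent variables with differences bounded by $b$ has variance at most $Nb^2/2$. Thus $\Var f\le2n/N$. Since $f$ vanishes on $A_N'$, we also have $\Var f\ge c^2(\inf_{A_N}f)^2$. For a large $N$ we can therefore find $P\in A_N$ and $P'\in A_N'$ with $\E|\bZ_P-\bZ_{P'}|^2\le\varepsilon^2$.

Let $\mu$ and $\nu$ be the laws of $g\bZ_P$ and $gM\bZ_{P'}$. By the triangle inequality,
\begin{align*}
\cM(\mu,\nu)&=\cW(\bZ_P,M\bZ_{P'})\le\varepsilon+\|M-\Id\|<\delta,\\
\cW_\cS(\mu,\nu)&\ge\cW\big(u(g)\bZ_P,u(gM)\bZ_P\big)-3\varepsilon\ge\Psi_\Gamma(O)^{1/2}-4\varepsilon .
\end{align*}
Letting $\varepsilon\to0$ proves (ii).
\end{proof}

\section{Lower Bounds for Every Whitening Process}

In this section, we show that both estimates of Theorem~\ref{thm:chol} are optimal among all linear whitening processes. We use the fact that every solvable group $G$ has an \emph{invariant mean} \cite{Greenleaf}. This is a positive linear functional $\mean$ on the bounded real functions on $G$, with $\mean[1]=1$ and $\mean[f(\,\cdot\,h)]=\mean[f]$ for every $h\in G$.

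\subsection{Above the Critical Radius}

Deleting one coordinate is a perturbation of size one, and it factors as a cyclic permutation followed by a nilpotent shift. We look for a covariance at which the process barely reacts to an approximation of the shift. The permutation then passes to the output. Such a covariance is supplied by a variant of the Furstenberg--S\'ark\"ozy theorem, whose proof we include.

\begin{lemma}\label{lem:rec}
Let $\eta>0$, and let $\Z^n$ be partitioned into finitely many classes. There are $z\in\Z^n$ and an integer $t\ge1/\eta$ such that $z$ and $z+y(t)$ lie in the same class, where
\[
y(t)=\big(\lfloor\eta^{-1}\log t\rfloor,\ t,\ t^2,\dots,\ t^{n-1}\big).
\]
\end{lemma}

\begin{proof}
Let $f_i$ be the indicators of the classes, let $\mean$ be an invariant mean on $\Z^n$, and put $\phi(y)=\sum_i\mean[f_i\,f_i(\cdot+y)]$. It suffices to find $t\ge1/\eta$ with $\phi(y(t))>0$. Centring each $f_i$ shows that $\phi-c$ is positive definite, where $c=\sum_i\mean[f_i]^2>0$. By Bochner's theorem,
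\[
\phi(y)=\int e^{2\pi i\,\xi\cdot y}\,d\sigma(\xi),\qquad \xi=(\xi_0,\dots,\xi_{n-1})\in(\R/\Z)^n,
\]
for a finite positive measure $\sigma$ with $\sigma(\{0\})\ge c$.

Fix an integer $q\ge1/\eta$. Average $\exp(2\pi i\sum_{j\ge1}\xi_jt^j)$ over the multiples $t$ of $q$ in $[1,T]$, and let $T\to\infty$. If one of $\xi_1,\dots,\xi_{n-1}$ is irrational, the average tends to $0$ by Weyl's equidistribution theorem. Otherwise it converges by periodicity. Call the limit $a_q(\xi)$. The averages over the multiples of $q$ in $[e^{k\eta},e^{(k+1)\eta})$ have the same limit as $k\to\infty$, since the endpoints have a fixed ratio.

On this last interval, the first coordinate of $y(t)$ equals $k$. We average $\phi(y(t))$ over the multiples of $q$ in the interval, and then take the Ces\`aro limit in $k$, omitting the finitely many empty averages. By dominated convergence, the result is
\[
\int_{\{\xi_0=0\}}a_q(\xi)\,d\sigma(\xi).
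\]
Along $q=l!$, the function $a_q$ tends pointwise to the indicator of the set where $\xi_1,\dots,\xi_{n-1}$ are all rational. The integral therefore tends to a number at least $c$. Hence $\phi(y(t))>0$ for some $t\ge q$.
\end{proof}

\begin{theorem}\label{thm:above}
For every $n\ge2$, every linear whitening process $\cS$ on $\R^n$ and every $\delta>1$,
\[
\omega_\cS(\delta)=\sqrt{2n}.
\]
In particular, $K_\cS\ge\sqrt{2n}$.
\end{theorem}

\begin{proof}
Take $u$ from Theorem~\ref{thm:reduction}, with $\Gamma$ the group of permutation matrices. In this case $\Psi_\Gamma(O)=\sum_j\min\{2,|Oe_j-e_j|^2\}$. Let $J=\sum_{k<n}E_{k,k+1}$, and let $Q\in\Gamma$ be given by $Qe_j=e_{j+1}$ for $j<n$ and $Qe_n=e_1$. Then
\[
JQ=\Id-E_{nn},\qquad \Psi_\Gamma(Q)=2n .
\]
Given $\eta>0$, define a homomorphism $G:\Z^n\to GL_n(\R)$ by
\[
G(z)=\exp\Big(-\eta z_0\Id+\sum_{j=1}^{n-1}\frac{(-1)^{j-1}}{j}\,z_jJ^j\Big).
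\]
Since $J^n=0$, the logarithmic series gives
\[
G(y(t))=e^{-\eta\lfloor\eta^{-1}\log t\rfloor}(\Id+tJ)=c_t\,(J+t^{-1}\Id),\qquad 1\le c_t<e^\eta .
\]
Partition $O(n)$ into finitely many sets of diameter at most $\eta$, and classify $z\in\Z^n$ by the set that contains $u(G(z))$. Lemma~\ref{lem:rec} provides $g=G(z)$ and $R=G(y(t))$, with $t\ge1/\eta$, such that $\|u(gR)-u(g)\|\le\eta$.

Put $M=RQ$. As $\eta\to0$, we have $M\to\Id-E_{nn}$, so eventually $\|M-\Id\|<\delta$. By property (i),
\[
u(g)^Tu(gM)=u(g)^Tu(gR)\,Q\longrightarrow Q .
\]
Property (ii) and the continuity of $\Psi_\Gamma$ give $\omega_\cS(\delta)^2\ge2n$. The reverse inequality is \eqref{eq:diam}. Letting $\delta\downarrow1$ gives the bound on $K_\cS$.
\end{proof}

\begin{remark}
If $W_\mu$ depends only on $\Sigma_\mu$, the variables \eqref{eq:chi} are not needed to obtain the order $\sqrt n$. We can run the proof with $u(g)=W_\mu g$, where $\Sigma_\mu=gg^T$. For \emph{any} isotropic $\bZ$, the laws of $g\bZ$ and $gM\bZ$ then satisfy $\cM\le1+o(1)$ and $\cW_\cS\to\cW(\bZ,Q\bZ)$. Let the coordinates of $\bZ$ be independent, and alternately Gaussian and uniform. Comparing marginals gives $\cW(\bZ,Q\bZ)^2\ge c(n-1)$, with $c>0$ absolute. For these processes, the instability thus occurs among log-concave distributions.
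\end{remark}

\subsection{Below the Critical Radius}

For $\delta<1$, we show that a stable process in high dimension must behave at least as badly as the Cholesky process on a randomly chosen set of coordinates.

\begin{theorem}\label{thm:below}
Let $0<\delta<1$ and, for each $n$, let $\cS_n$ be a linear whitening process on $\R^n$. Then
\[
\liminf_{n\to\infty}\omega_{\cS_n}(\delta)\ge\Omega(\delta).
\]
\end{theorem}

\begin{proof}
Suppose that $\omega_{\cS_n}(\delta)\le w<\infty$ along a sequence $n\to\infty$, to which we restrict. Fix an $m\times m$ orthogonal matrix $U$ with positive diagonal and $\|\low(U)\|<\delta$. By Theorem~\ref{thm:matrix}, it suffices to prove that $w\ge\|U-\Id\|$.

\textbf{Step 1: a matrix estimate.} Take $u$ from Theorem~\ref{thm:reduction}, with $\Gamma=O(n)$. Let $\|M-\Id\|<\delta$ and $O=u(g)^Tu(gM)$. Put $q=|(O-\Id)\theta|^2\in[0,4]$, with $\theta$ uniform on the unit sphere. Then $n\E q=\|O-\Id\|^2$, and property (ii) says that $n\E\min\{2,q\}\le w^2$. Since $\min\{2,q\}\ge q/2$, we have $n\E q\le2w^2$.

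For a positive semidefinite matrix $A$,
\[
\E(\theta\cdot A\theta)^2=\frac{(\tr A)^2+2\tr A^2}{n(n+2)}\le3\Big(\frac{\tr A}{n}\Big)^2,
\]
so $\E q^2\le3(\E q)^2$. Using also $\min\{2,q\}\ge q-q^2/8$, we conclude that
\begin{equation}\label{eq:wn}
\|u(gM)-u(g)\|^2\le w^2+\frac{3w^4}{2n}\qquad\text{whenever }\|M-\Id\|<\delta .
\end{equation}

\textbf{Step 2: averaging over triangular matrices.} Let $\mathcal B_r$ be the group of $r\times r$ upper triangular matrices with positive diagonal. It is solvable. Fix an invariant mean $\mean$ on $\mathcal B_n$. For bounded maps $f,f':\mathcal B_n\to\R^n$, put $\langle f,f'\rangle=\mean[f\cdot f']$, and let $|f|_\mean$ be the associated seminorm. The formula $(\pi(h)f)(g)=f(gh)$ defines an action of $\mathcal B_n$ that preserves this form. The maps $\xi_k(g)=u(g)e_k$ are orthonormal.

Given an $r\times r$ matrix $h$ and a set $\Lambda=\{x_1<\dots<x_r\}\subset\{1,\dots,n\}$, let $h_\Lambda$ act as $h$ on the coordinates in $\Lambda$ and as the identity on the others. By subdividing the segment from $\Id$ to $h$, any $h\in\mathcal B_r$ is a finite product of matrices at distance less than $\delta$ from $\Id$. Hence \eqref{eq:wn} gives
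\begin{equation}\label{eq:chain}
\sum_{k=1}^n|\pi(h_\Lambda)\xi_k-\xi_k|_\mean^2\le C_h,
\end{equation}
with $C_h$ independent of $n$ and $\Lambda$.

\textbf{Step 3: elementary matrices.} Fix $s\in\R$, and write $c_{ab}=\langle\pi(\Id+sE_{ab})\xi_b,\xi_a\rangle$ for $a<b$. We claim that
\begin{equation}\label{eq:pairs}
\binom n2^{-1}\sum_{a<b}c_{ab}^2\longrightarrow0 .
\end{equation}
Fix $r\ge2$ and $b>r$. For $T\subset\{1,\dots,b-1\}$, let $H_T=\Id+s\sum_{a\in T}E_{ab}$. If $a\in T$, then $H_T=H_{T\setminus\{a\}}(\Id+sE_{ab})$. Thus $c_{ab}=\langle\pi(H_T)\xi_b,\pi(H_{T\setminus\{a\}})\xi_a\rangle$, and
\[
c_{ab}^2\le2\langle\pi(H_T)\xi_b,\xi_a\rangle^2+2|\pi(H_{T\setminus\{a\}})\xi_a-\xi_a|_\mean^2 .
\]
We average over all pairs $(T,a)$ with $|T|=r$ and $a\in T$. For fixed $T$, Bessel's inequality bounds the average of the first term by $2/r$. For fixed $T\setminus\{a\}$, the index $a$ takes $b-r$ values, so \eqref{eq:chain} bounds the average of the second term by $C/(b-r)$. Here $C$ depends only on $r,s,w,\delta$. Therefore
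\[
\frac1{b-1}\sum_{a<b}c_{ab}^2\le\frac2r+\frac{C}{b-r},
\]
where the sum is over $a$. Since $|c_{ab}|\le1$ always, the upper limit in \eqref{eq:pairs} is at most $2/r$. As $r$ is arbitrary, the claim follows.

\textbf{Step 4: general triangular matrices.} Let $\Lambda=\{x_1<\dots<x_m\}$ be a uniformly random subset of $\{1,\dots,n\}$ of size $m$. We claim that, for each fixed $R\in\mathcal B_m$ and $i\ne j$,
\begin{equation}\label{eq:offdiag}
\E_\Lambda\,|\langle\pi(R_\Lambda)\xi_{x_j},\xi_{x_i}\rangle|\longrightarrow0 .
\end{equation}
Say that $h\in\mathcal B_m$ \emph{avoids} $k$ if its $k$-th row and column are those of $\Id$. Then $h_\Lambda=h'_{\Lambda\setminus\{x_k\}}$ for a fixed $h'\in\mathcal B_{m-1}$. Summing \eqref{eq:chain} over all sets of size $m-1$ yields
\begin{equation}\label{eq:avoid}
\E_\Lambda\,|\pi(h_\Lambda)\xi_{x_k}-\xi_{x_k}|_\mean^2\le C_{h'}\binom n{m-1}\binom nm^{-1}\longrightarrow0 .
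\end{equation}

Exchanging $i,j$ and replacing $R$ by $R^{-1}$ if needed, we may assume that $i<j$. Apply the following row operations to $R$. First, use the rows below row $j$ to clear the entries of row $j$ to the right of the diagonal. Next, divide row $j$ by $R_{jj}$. Finally, use row $j$ to clear the entries of column $j$ above the diagonal, except the one in row $i$. Each operation is a left multiplication by an element of $\mathcal B_m$ that avoids $i$. The resulting matrix has the same $j$-th row and column as $\Id+sE_{ij}$, where $s=R_{ij}$. Consequently,
\[
R=A\,(\Id+sE_{ij})\,A',
\]
where $A\in\mathcal B_m$ avoids $i$ and $A'\in\mathcal B_m$ avoids $j$. It follows that
\[
|\langle\pi(R_\Lambda)\xi_{x_j},\xi_{x_i}\rangle|\le|c_{x_ix_j}|+|\pi(A'_\Lambda)\xi_{x_j}-\xi_{x_j}|_\mean+|\pi(A^{-1}_\Lambda)\xi_{x_i}-\xi_{x_i}|_\mean .
\]
The pair $(x_i,x_j)$ takes any given value with probability at most $\binom m2/\binom n2$. Thus \eqref{eq:pairs} and \eqref{eq:avoid} imply \eqref{eq:offdiag}.

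\textbf{Step 5: conclusion.} Take $R=U-\low(U)\in\mathcal B_m$ and $M=R_\Lambda U_\Lambda^T$. Then $\|M-\Id\|=\|\low(U)\|<\delta$, and $u(gM)=u(gR_\Lambda)U_\Lambda^T$. We keep only the columns indexed by $\Lambda$ in \eqref{eq:wn} and apply $\mean$. Since $U_{ii}>0$, we get
\begin{align*}
w^2+\frac{3w^4}{2n}&\ge2m-2\sum_{i,j}U_{ij}\langle\pi(R_\Lambda)\xi_{x_j},\xi_{x_i}\rangle\\
&\ge2m-2\tr U-2\sum_{i\ne j}|\langle\pi(R_\Lambda)\xi_{x_j},\xi_{x_i}\rangle| .
\end{align*}
Averaging over $\Lambda$ and letting $n\to\infty$, we obtain $w^2\ge2m-2\tr U=\|U-\Id\|^2$.
\end{proof}

\subsection{Comparing the Upper and the Lower Bounds}

Theorems~\ref{thm:chol}, \ref{thm:above} and \ref{thm:below} together give our main result.

\begin{theorem}\label{thm:main}
Let $\cS$ range over all linear whitening processes on $\R^n$. Then
\[
\min_\cS K_\cS=\sqrt{2n}\quad(n\ge2),\qquad\qquad \lim_{n\to\infty}\,\inf_\cS\omega_\cS(\delta)=\Omega(\delta)\quad(0<\delta<1).
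\]
The Cholesky process attains the minimum, and its profile converges to the same limit. In particular, both values are unchanged if $\cS$ is required to be scale stable.
\end{theorem}

\begin{remark}
We do not determine $\inf_\cS\omega_\cS(\delta)$ for fixed $n$ and $\delta\le1$. Also, Theorems~\ref{thm:above} and \ref{thm:below} are worst-case statements over all invertible covariances, and their proofs give no bound on the condition numbers of the unstable pairs.
\end{remark}

\section{Application}

In this section, we compare the two scale stable processes considered in Ref.~\cite{ABGT}. They behave alike with respect to the properties studied there, but the stability profile separates them. The example is explicit: it has two groups of variables, each with a common factor, and we perturb the strength of one factor.

\begin{theorem}\label{thm:zca}
Let $n\ge4$ be even, and let $\cS$ be the ZCA-cor process on $\R^n$, with the symmetric square root. Then
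\[
\omega_\cS(\delta)\ge\frac{\sqrt{n-2}}{34}\,\delta\qquad(0<\delta\le1).
\]
The bound holds already for distributions whose covariances have condition number at most $3n$.
\end{theorem}

\begin{proof}
Write $n=2r$ and $\R^n=\R^2\otimes\R^r$. Let $\Pi$ be the $r\times r$ projection whose entries all equal $1/r$. For $0\le t\le1$, set
\[
g_t=\sqrt r\,\diag(1+t,1)\otimes\Pi+H\otimes(\Id-\Pi),\qquad H=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Let $\mu_t$ be the law of $g_t\chi$, with $\chi$ as in \eqref{eq:chi} and $d=n$. Then $\cM(\mu_0,\mu_t)\le\|g_0^{-1}g_t-\Id\|=t$. The eigenvalues of $\Sigma_{\mu_t}$ are $r(1+t)^2$, $r$, $9$ and $1$, so its condition number is at most $3n$. Its diagonal part is $V=\diag(\alpha^2,\beta^2)\otimes\Id$, where $\alpha,\beta>0$ and
\[
\alpha^2=(1+t)^2+5(1-1/r)\le9,\qquad \beta^2=1+5(1-1/r)\le6 .
\]
The matrix $O_t=W_{\mu_t}g_t$ is the orthogonal polar factor of $V^{-1/2}g_t$. Hence
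\[
O_t=\Id\otimes\Pi+\Theta\otimes(\Id-\Pi),
\]
where $\Theta$ is the polar factor of $\diag(\alpha^{-1},\beta^{-1})H$. This is the rotation by the angle $\varphi\in[0,\pi/2)$ given by
\[
\tan\varphi=\frac{\alpha-\beta}{2(\alpha+\beta)}=\frac{2t+t^2}{2(\alpha+\beta)^2}\in\Big[\frac t{30},\frac12\Big].
\]
In particular, $O_0=\Id$ and $2-2\cos\varphi\ge\sin^2\varphi\ge t^2/1125$. Since $O_t$ has positive diagonal, Lemma~\ref{lem:rigid} with $F=\Id$ gives
\[
\cW_\cS(\mu_0,\mu_t)^2\ge\|O_t-\Id\|^2-4\tau n^2\ge\frac{(n-2)\,t^2}{1125}-4\tau n^2 .
\]
We take $t=\delta$ and $\tau$ small enough, and use $1125<34^2$.
\end{proof}

For any fixed $0<\delta<1$, the worst-case ZCA-cor distance thus grows like $\sqrt n$ along even dimensions, while the Cholesky distance never exceeds $\Omega(\delta)$. By Theorem~\ref{thm:main}, no linear whitening process can replace $\Omega(\delta)$ by a smaller dimension-free bound.

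\begin{thebibliography}{99}

\bibitem{ABGT} G.~Auricchio, G.~Brigati, P.~Giudici and G.~Toscani, From kinetic theory to AI: a rediscovery of high-dimensional divergences and their properties, arXiv preprint, July 2025.

\bibitem{AGT} G.~Auricchio, P.~Giudici and G.~Toscani, Extending the Gini index to higher dimensions via whitening processes, arXiv preprint, 2024.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013, Chapter~3.

\bibitem{DLS} N.~Dym, H.~Lawrence and J.~W.~Siegel, Equivariant frames and the impossibility of continuous canonicalization, \emph{Proc. ICML}, 2024; arXiv:2402.16077.

\bibitem{EM} A.~Edelman and W.~F.~Mascarenhas, On Parlett's matrix norm inequality for the Cholesky decomposition, \emph{Numer. Linear Algebra Appl.} \textbf{2} (1995), 243--250.

\bibitem{Furstenberg} H.~Furstenberg, \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}, Princeton University Press, 1981.

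\bibitem{Glasner} E.~Glasner, On minimal actions of Polish groups, \emph{Topology Appl.} \textbf{85} (1998), 119--125.

\bibitem{Greenleaf} F.~P.~Greenleaf, \emph{Invariant Means on Topological Groups and Their Applications}, Van Nostrand, 1969.

\bibitem{GM} M.~Gromov and V.~D.~Milman, A topological application of the isoperimetric inequality, \emph{Amer. J. Math.} \textbf{105} (1983), 843--854.

\bibitem{KLS} A.~Kessy, A.~Lewin and K.~Strimmer, Optimal whitening and decorrelation, \emph{Amer. Statist.} \textbf{72} (2018), 309--314.

\bibitem{Sarkozy} A.~S\'ark\"ozy, On difference sets of sequences of integers, I, \emph{Acta Math. Acad. Sci. Hungar.} \textbf{31} (1978), 125--149.

\bibitem{Stewart} G.~W.~Stewart, Perturbation bounds for the QR factorization of a matrix, \emph{SIAM J. Numer. Anal.} \textbf{14} (1977), 509--518.

\bibitem{Sun} J.-G.~Sun, On perturbation bounds for the QR factorization, \emph{Linear Algebra Appl.} \textbf{215} (1995), 95--111.

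\end{thebibliography}
\end{document}
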